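# The LadderArray: Tight Bounds for Long-Lived Renaming in Bounded Space Against a Strong Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In long-lived renaming, processes repeatedly acquire and release distinct names from a small range, and at most $n$ processes are active at once. The LevelArray of Alistarh, Kopinsky, Matveev and Shavit uses linear space and is fast when the schedule is fixed in advance. A strong adversary, which sees the coin flips, forces it to take $\Omega(n)$ steps.

We determine the complexity of the problem against the strong adversary, for implementations from read, write and compare-and-swap that have $m\ge 64n$ objects and names and serve at least $m^2$ processes. For $m=\Theta(n)$, the slowest of $T\ge n$ acquisitions takes
$$\Theta\big(\min\{n,\ \log\log n+\log(T/n)\}\big)$$
steps. We also give the tight bound for every larger $m$. The upper bound holds with high probability for a test-and-set algorithm, the *LadderArray*, whose layout depends on $T$. The lower bound holds with probability $0.9$ for all randomized algorithms, even if objects store unbounded values.

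We further show that a simple version of the LadderArray heals itself from every reachable state. Without a bound on the execution length, however, randomization cannot protect an individual operation. With finitely many objects and names and infinitely many processes, the optimal expected step complexity is exactly $n-1$, the cost of a deterministic scan.

## 1 Introduction

Memory reclamation, transactional memory and flat combining all need threads to register in a small shared table and to leave it later. This task is *long-lived renaming* [15]. Many processes may use the table over time, but at most $n$ are active at once. The table should be small, because other operations scan it, and each registration should be fast.

Scanning $n$ test-and-set bits solves the problem in linear time. The LevelArray [4] instead makes random probes in batches of geometrically decreasing size. Its authors obtain $O(\log\log n)$ steps with high probability, over polynomially many operations, against an oblivious adversary. They extend the bound to infinite executions in which names are released promptly.

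Obliviousness is essential here. The first batch of the LevelArray has $3n/2$ cells, the later batches have fewer than $n/2$ in total, and a backup array is scanned last. Consider an adversary that keeps $n/4$ names from the first batch, immediately releases any further name from that batch, and keeps all other names. A constant fraction of the operations then pass the first batch. After $O(n)$ operations in expectation, $n/8$ names come from the backup, and some operation has taken $\Omega(n)$ steps. Uniform random probing fails too, since a strong adversary can delay each probe until another process occupies the chosen cell.

Can a small table offer fast registration when the schedule reacts to the algorithm? For one-shot renaming it can, in $O(\log\log n)$ steps [2]. We show that in the long-lived case the answer depends on how long the table has to last. For $m$ objects and names and $T$ acquisitions, define
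$$\tau(n,m,T)=\min\left\{n,\ \frac{\log(T/n)}{\log(m/n)}+\log\left(2+\frac{\log n}{\log(m/n)}\right)\right\}.$$

For $m\ge64n$ and a given $T\ge n$, the LadderArray completes all $T$ acquisitions in $O(\tau)$ steps each, with high probability, against the strong adversary (Theorem 1). It uses only test-and-set bits, its average cost is constant, and a release takes one step.

Conversely, if there are at least $m^2$ processes, every implementation from read, write and compare-and-swap needs $\Omega(\tau)$ steps (Theorem 3). This covers algorithms that use identifiers, helping, cached names or unbounded timestamps. In linear space with $T=n^c$ and constant $c>1$, the complexity is therefore $\Theta(\log n)$, exponentially more than in the one-shot case. This cost can even be imposed, in expectation, on an operation chosen when it starts (Theorem 4).

We also treat infinite executions. If every name is released within $W\le 2^n$ further acquisitions, linear space suffices for each operation to take $O(\log(nW))$ steps with high probability (Theorem 2). Some such assumption is necessary. For any finite $m$ and sufficiently many processes, the adversary can make a fixed process take $n-1$ steps with probability arbitrarily close to one (Theorem 5).

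The algorithm rests on batches of *equal* size. An operation can be overtaken and blocked by arbitrarily many later ones, so its own probes are hard to analyze. We reassign the probes to imaginary tokens that never overtake each other. A token then meets at most $n$ obstacles along its entire path.

For the lower bounds, the adversary would like to keep more pending operations than there are objects, so that two of them must collide. It is allowed only $n$. It therefore simulates a large population of operations and runs a secret random subset of them. As long as an operation leaves no trace in memory, the algorithm cannot learn whether it is real.

**Roadmap.** Sections 2 and 3 give the model and earlier work. Section 4 describes the algorithm, and Section 5 analyzes it. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 System Model and Problem Statement

There are $N$ asynchronous processes with distinct identifiers and persistent local memory. They share objects that support read, write and compare-and-swap (CAS). Test-and-set is $\mathrm{CAS}(0,1)$, and a process *wins* it if it changes the value. A *step* is one shared-memory operation. After an invocation, and after each step, a process flips coins with countably many outcomes. It then either returns or becomes poised at its next step.

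Each process alternates between $\mathsf{Get}$, which returns a name, and $\mathsf{Free}$. It *holds* the name between these calls. It is *active* from the invocation of $\mathsf{Get}$ until $\mathsf{Free}$ returns. An execution is *legal* if at most $n$ processes are active at any time.

An implementation must satisfy two conditions in legal executions. No two processes hold the same name simultaneously, and a process that runs alone completes its operation with probability one. The implementation has *size* $m$ if it uses at most $m$ objects and its names lie in $\{1,\dots,m\}$.

The *strong adversary* chooses invocations and steps with knowledge of the whole past, including coin flips, and keeps the execution legal. In particular, it sees which cell a process is about to probe. It may use private randomness.

As in [15] and the abstract of [4], $n$ bounds the number of simultaneously active processes. The formal model of [4] bounds the total number of participants, and our upper bounds cover that case as well. Lower bounds need $N>m$, since otherwise each process can own a name permanently.

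Logarithms are binary unless a base is shown. Except in Theorem 5, $n$ is assumed sufficiently large.

## 3 Related Work

Renaming originates with Attiya et al. [7], and its long-lived form with Moir and Anderson [15]. The deterministic scan appears in [5, 15], and Brodsky, Ellen and Woelfel [10] give adaptive deterministic algorithms. Alistarh et al. [3] prove a linear lower bound for deterministic adaptive renaming. We know of no earlier long-lived algorithm from our primitives whose size is independent of $N$ and whose individual operations take sublinear time against the strong adversary.

Geometrically shrinking batches come from the hashing scheme of Broder and Karlin [9] and were applied to renaming in [2, 4]. One stage of our algorithm reuses them, together with their one-shot analysis. Self-healing and compact schedules are notions from [4].

Alistarh, Aspnes, Giakkoupis and Woelfel [2] prove an $\Omega(\log\log n)$ one-shot lower bound for algorithms that use only linearly many test-and-set objects; see [6] for a discussion of this restriction. Proposition 2 follows their plan of choosing participants at random and thinning them in rounds. It uses the strong adversary to handle writes and CAS as well.

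Hiding a write behind another write is the covering method of Burns and Lynch [11]. Versions for CAS appear in [1, 12]. Helmi, Higham and Woelfel [14] use invisible name holders to prove space bounds for renaming. Our addition is to apply covering to a mostly simulated population that is continually replenished.

Two recent papers study related models. Bender et al. [8] prove a space–latency trade-off that charges for queued writes, whereas we count only steps. Hadzilacos, Thiessen and Toueg [13] give space-efficient universal constructions for infinitely many processes, using a memory manager and primitives outside our model.

## 4 The Algorithm

All cells are test-and-set bits, initially zero. A $\mathsf{Get}$ returns the index of the first cell it wins, and $\mathsf{Free}$ resets that cell. As in [4], the registered processes can be collected by reading the array.

**Ladders.** A *ladder* of height $L$ and width $s$ consists of batches $B_1,\dots,B_L$ of $s$ cells each. An operation probes one uniformly random cell in each batch, in order, until it wins. If it loses all $L$ probes, it *falls through*.

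**The backup.** The backup has $n$ cells, which are probed from left to right [5, 15]. At any time, at most $n-j+1$ active processes have reached cell $j$. This follows by induction: when a process moves from cell $j$ to cell $j+1$, the holder of cell $j$ stays behind. So a process that reaches cell $n$ is alone there, and the scan always succeeds. If only renaming is required, the last cell need not be probed, and the scan takes at most $n-1$ steps.

**The plain LadderArray.** This is a ladder of height $L$ and width $\lceil 2n/L\rceil$, followed by the backup. Its size is at most $3n+L$.

**The full LadderArray.** Fix $m\ge64n$, $T\ge n$ and a constant integer $\gamma\ge1$. Put
$$q=\frac{m}{32n},\qquad L=\left\lceil\log_q\frac{6T}{n}\right\rceil,\qquad a_j=n\,2^{-j}q^{\,1-2^j},\qquad h=2\gamma+2.$$
Let $J$ be the least index with $a_J\le\sqrt n$, and let $D=L+J+h$. A $\mathsf{Get}$ goes through the following stages until it wins.

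1. It makes $D$ independent uniform probes in a front batch of $2n$ cells.
2. It traverses a ladder of height $L$ and width $\lceil qn/L\rceil$.
3. For $j=0,\dots,J-1$, it makes one uniform probe in a batch of $s_j=\lceil12qn/2^j\rceil$ cells.
4. It traverses a ladder of height $h$ and width $\lceil n/h\rceil$.
5. It scans the backup.

If $L>n$, we omit stages 2–4 and set $D=n$. In both cases the size is at most $25qn+6n\le m$. Names are distinct, and every $\mathsf{Get}$ finishes in $O(n)$ steps, however long the execution lasts.

## 5 Analysis

**Preliminaries.** An operation *sits* at a cell from the moment it chooses the cell until it either loses there or resets the cell in its $\mathsf{Free}$. A cell is *busy* if some operation sits at it. Thus a cell is busy even when its only probe has not yet been scheduled.

To analyze a ladder, we attach a first-in-first-out queue $Q_i$ of *tokens* to each batch $B_i$. The $t$-th operation to enter the ladder creates token $t$ and carries it to $B_1$. Tokens move by three rules.

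- **Choice.** An operation carrying a token chooses a cell of $B_i$. If the cell was not busy, the token *settles* on it. Otherwise the token is appended to $Q_i$.
- **Loss.** An operation that loses in $B_i$ removes the head of $Q_i$ and carries it to $B_{i+1}$. If $i=L$, this token *escapes*.
- **Reset.** If the reset cell remains busy, the head of $Q_i$ is destroyed. Otherwise the token settled on the cell is destroyed.

A loss leaves its cell busy, because the holder still sits there. The rules therefore preserve two invariants. Every busy cell has exactly one settled token, and
$$|Q_i|=\#\{\text{operations sitting in }B_i\}-\#\{\text{busy cells of }B_i\}.\tag{1}$$
In particular, a head exists whenever a rule needs one. The ladder contains as many tokens as operations, and one token escapes for each operation that falls through.

**Lemma 1.** *Suppose at most $k$ operations sit in a ladder at any time, and let $p=(k/(Ls))^L$. Fix an execution prefix and a finite set $A$ of tokens not yet created. Under any strong adversary, the conditional probability that all tokens in $A$ escape is at most $p^{|A|}$.*

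*Proof.* Tokens reach $B_1$ in order of creation. The queues preserve this order, so the same holds at every batch.

Let $b_i(t)$ be the number of busy cells of $B_i$ when token $t$ arrives there. The tokens settled on these cells are older than $t$, so they were already in the ladder when $t$ was created. Each token settles at most once. Summing over the batches that $t$ reaches gives
$$\sum_i b_i(t)\le k.\tag{2}$$

To each choice made with a token $t\in A$ in a batch $B_i$, assign the factor $s/b_i(t)$ if the chosen cell is busy, and $0$ otherwise. The token and the busy cells are determined before the choice, so the factor has conditional expectation at most one. There are at most $L|A|$ factors, and hence their product $Z$ satisfies $\mathbb E Z\le1$.

If all tokens in $A$ escape, each of them met a busy cell in every batch. By (2) and the AM–GM inequality,
$$Z=\prod_{t\in A}\prod_{i=1}^L\frac{s}{b_i(t)}\ge\left(\frac{Ls}{k}\right)^{L|A|}.$$
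Markov's inequality completes the proof. ∎

**Corollary 1.** *If in addition at most $T$ operations enter the ladder, then at most $Tp$ fall through in expectation. For every $a\ge2eTp$, the probability that at least $a$ fall through is at most $2^{-a}$.*

*Proof.* The first claim is Lemma 1 for single tokens. For the second, let $r=\lceil a\rceil$. A union bound gives $\binom Tr p^r\le(eTp/r)^r\le2^{-a}$. ∎

### 5.1 Analysis of Bounded-Length Executions

**Theorem 1.** *Let $m\ge64n$ and $T\ge n$, and run the full LadderArray against a strong adversary that invokes at most $T$ $\mathsf{Get}$ operations. With probability at least $1-n^{-\gamma}$, all of them take $O(\tau(n,m,T))$ steps. If the adversary invokes at most $t\le T$ of them, their expected total number of steps is at most $4t$.*

*Proof.* We have $\log q\ge\frac16\log(m/n)$ and $J\le\lceil\log(1+\log_q n)\rceil$, so $D=O(\tau)$. If $L>n$, every operation takes at most $2D$ steps. Otherwise the same holds for every operation that avoids the backup, and we show that all of them are likely to avoid it.

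In stage 2, $p\le q^{-L}\le n/(6T)$. By Corollary 1, at most $a_0=n$ operations fall through, except with probability $2^{-n}$.

Batch $j$ of stage 3 is a ladder of height one. Stop the execution just before more than $a_j$ operations would have entered it. Corollary 1 then applies with $k=T=\lfloor a_j\rfloor$, and
$$\frac{2e\,a_j^2}{s_j}\le\frac{2e}{12}\,n\,2^{-j}q^{\,1-2^{j+1}}\le a_{j+1}.$$
So the probability that at most $a_j$ operations enter the batch, but more than $\max\{a_{j+1},\sqrt n\}$ fall through, is at most $2^{-\sqrt n}$.

Thus at most $\sqrt n$ operations enter stage 4, except with probability $(J+1)2^{-\sqrt n}$. With the same stopping argument, the probability that one of them falls through is at most $\sqrt n\cdot n^{-h/2}=n^{-\gamma-1/2}$. The failure probabilities sum to at most $n^{-\gamma}$.

For the total cost, let $X$ count the choices in the front batch, $C$ the choices of a busy cell, and $F$ the losses. For this batch, the right side of (1) is nonnegative. It increases only when a busy cell is chosen, by one, and it decreases by one at every loss. Hence $F\le C$. Also $X\le t+F$, and $\mathbb EC\le\mathbb EX/2$ because at most half the cells are busy. It follows that $\mathbb EX\le2t$ and $\mathbb EF\le t$.

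At most $F/D$ operations leave stage 1. If $L>n$, they spend at most $F$ steps in the backup. Otherwise they spend at most $F$ steps in stages 2–4, and the backup adds at most $tn\cdot n^{-\gamma}\le t$ steps in expectation. ∎

### 5.2 Infinite Executions

Every reachable state, however unlikely, may arise in an infinite execution. The next theorem bounds the harm that such a state can do.

**Definition 1.** An adversary is *$W$-compact* if, for every $t$, the $\mathsf{Free}$ matching the $t$-th $\mathsf{Get}$ returns before the $(t+W)$-th $\mathsf{Get}$ is invoked.

**Theorem 2.** *The plain LadderArray of height $L$ has the following properties against the strong adversary.*

*(a) Consider a continuation of any reachable configuration with at most $T$ new $\mathsf{Get}$ operations. With probability at least $1-T2^{-L}$, at most $n$ operations enter the backup during it.*

*(b) If the adversary is $W$-compact, then for every $t$, the $t$-th $\mathsf{Get}$ takes more than $L$ steps with probability at most $(L+1)W2^{-L}$.*

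*Proof.* By Lemma 1, each new token escapes with probability at most $2^{-L}$. A configuration contains at most $n$ old tokens, which proves (a).

For (b), let the *clock* be the number of $\mathsf{Get}$ operations invoked so far. Suppose a token joins $Q_i$ at clock $c$, and that $r$ operations then sit at $b$ cells of $B_i$. By (1), the queue has length $r-b$.

These $r$ operations all leave $B_i$ before the clock reaches $c+W$. At each cell, all but the last of them leave the cell busy, and each such departure removes a head of $Q_i$. So the token leaves $Q_i$ before the clock reaches $c+W$. Consequently, token $u$ can escape only at a clock value in $[u,\ u+L(W-1)]$.

The $t$-th $\mathsf{Get}$ can fall through only at a clock value in $[t,\ t+W-1]$. The token that escapes with it therefore belongs to a fixed set of at most $(L+1)W$ tokens. A union bound finishes the proof. ∎

For $W\le2^n$, a height of $O(\log(nW))$ thus gives failure probability $n^{-\gamma}$ per operation, in linear space, at every point of an infinite execution.

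## 6 Lower Bounds

**Preliminaries.** Fix any implementation of size $m$. Extend its code arbitrarily, using the same objects and names, so that it is defined for all responses. A process that is executing a $\mathsf{Get}$, or has just completed one, is at one of $S=3m+1$ *sites*:

- the *trivial* site, if its next step is a read or a CAS that would change nothing;
- $(x,\mathrm{write})$, if its next step writes to object $x$;
- $(x,\mathrm{CAS})$, if its next step is a CAS that would change $x$;
- the name $y$, if it has returned $y$.

Suppose an operation $g$ and a set $H$ of other operations are at the same site, which is not a name. Then $g$ can *cover* $H$, with each operation taking one step. At a CAS site, $g$ goes first. The members of $H$ then fail, since they expect the value that $g$ replaced. At the other sites, $g$ goes last. In every case, the resulting memory and the response to each operation do not depend on which other members of $H$ take part.

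**Ghosts.** Our adversaries play games with a *pool* of $\mathsf{Get}$ operations, called *ghosts*, belonging to distinct processes. Each ghost is *real* or *virtual*, as determined by hidden random variables sampled in advance. A game may reveal information about these variables, and it may make the following moves.

- Create a ghost on an inactive process that has no ghost in the pool.
- Let a ghost at the trivial site take its step.
- Reveal the status of a ghost and remove it from the pool. If it is virtual, its process reverts to the state it had before the ghost was created. If it is real, it may cover ghosts at its site. It is then either *abandoned*, meaning never scheduled again, or *retired*, meaning run alone until it completes its $\mathsf{Get}$ and a $\mathsf{Free}$.

The *transcript* records the moves, the coin flips of all operations, and the revealed information. It determines the next move. A *clash* occurs if two ghosts in the pool are at the same name. The game *hangs* if a retirement never finishes. It is *overloaded* if at some time at least $n-1$ real operations are active.

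**Lemma 2.**

*(a) Given a finite transcript, keep the ghosts revealed as real and any subset of the pool, and erase all other ghosts. The result is an execution of the implementation.*

*(b) A strong adversary can produce the execution of the real ghosts for as long as that execution is legal. Given the transcript, the hidden variables have their original distribution conditioned on the revealed information.*

*(c) Almost surely, a game that clashes or hangs is overloaded.*

*Proof.* A step taken by a ghost in the pool either changes nothing or is overwritten before anyone reads it. By induction on the moves, erasing such ghosts affects neither the memory between moves nor the responses of other operations. This proves (a).

For (b), the adversary samples the hidden variables, schedules the real ghosts, and simulates the virtual ones with private coins. Given the hidden variables, a transcript has probability zero if it contradicts them. Otherwise its probability is the product of the probabilities of its coin flips, which does not depend on the hidden variables. Bayes' rule gives the claim.

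For (c), suppose a clash occurs without overload. Apply (a), keeping only the two clashing ghosts from the pool. At most $(n-2)+2$ processes are ever active in the resulting execution, yet two hold the same name, a contradiction. Likewise, without overload every retirement starts in a legal execution, so it finishes almost surely. ∎

The adversary stops before it would exceed $n$ active processes or its budget of operations. We analyze the game without this stopping rule and then bound the probability that the rule applies.

**The knockout game.** Two of the proofs use the following game, which stops if a clash occurs. If no two ghosts share a site, create a ghost. Otherwise two ghosts at the same site play a *match*, whose loser is chosen by a rule specified later. The loser is revealed. If it is real, it covers the winner and is retired. The pool never exceeds $S+1\le4m$ ghosts, so $4m$ processes suffice.

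### 6.1 The Slowest Operation

**Theorem 3.** *Let $m\ge64n$, $N\ge m^2$ and $T\ge n$. For every implementation of size $m$, there is a strong adversary that invokes at most $T$ $\mathsf{Get}$ operations and, with probability at least $0.9$, makes one of them take $\Omega(\tau(n,m,T))$ steps.*

We treat the two terms of $\tau$ separately, keeping the assumptions on $m$ and $T$.

**Proposition 1.** *Let $\beta=32m/n$ and $L=\lfloor\frac16\min\{n,\log_\beta(T/n)\}\rfloor$. If $N\ge4m$, then with probability at least $0.9$ the adversary can force a $\mathsf{Get}$ to take $L$ steps, using at most $T$ invocations.*

*Proof.* Assume $L\ge1$. Play the knockout game with each ghost real independently with probability $\rho=\beta^{-2}$. Let $\ell(g)$ be the number of steps that ghost $g$ has taken. The ghost with fewer steps loses a match, and ties are broken by age. When a ghost reaches $L$ steps, we *test* it by revealing it. If it is real, the game is won and stops.

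Put $\lambda=1+1/\rho\le\beta^3$, and define the potential
$$\Phi=\sum_{g\in\text{pool}}\lambda^{\ell(g)}.$$
By Lemma 2(b), a match with loser $g$ and winner $g'$ changes $\Phi$ in expectation by
$$-\lambda^{\ell(g)}+\rho(\lambda-1)\lambda^{\ell(g')}=\lambda^{\ell(g')}-\lambda^{\ell(g)}\ge0.$$

Let $C$ count creations and $X$ count tests. Neither kind of move changes $\Phi+\lambda^LX-C$, so this quantity is a submartingale starting at zero. We always have $\Phi\le4m\lambda^L$. Each test ends the game with probability $\rho$, so $\mathbb EX\le1/\rho$. Applying these bounds after finitely many moves and passing to the limit gives
$$\mathbb EC\le(4m+\beta^2)\lambda^L\le n\beta^{3L+2}.$$
Each match or test removes a ghost, so the number of moves is almost surely finite. By Lemma 2(c), the game is won unless it is overloaded.

Whether a ghost is created is independent of its status. The expected number of real ghosts is therefore $\rho\,\mathbb EC\le n\beta^{3L}$. Since $T\ge n\beta^{6L}$, more than $T$ ghosts are real with probability at most $\beta^{-3}$.

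Overload can first occur only at a creation. Given the transcript at that moment, it has probability at most
$$\binom{4m}{n-1}\rho^{n-1}\le\left(\frac{4em\rho}{n-1}\right)^{n-1}\le\beta^{1-n}.$$
Its total probability is thus at most $\beta^{1-n}\,\mathbb EC\le n\beta^{3-n/2}=o(1)$. ∎

**Proposition 2.** *Let $b=\lceil1600m/n\rceil$, and let $K\ge1$ be an integer with $b^{2^K}\le\sqrt m$. If $N\ge m^2$, then with probability $1-o(1)$ the adversary can force a $\mathsf{Get}$ to take $K$ steps, using at most $n$ invocations.*

*Proof.* Put $\rho=b^{-2^K}$ and $d_i=40\,b^{2^K-2^i}$ for $0\le i\le K$. The $d_i$ are integers, and
$$d_{i+1}=\rho d_i^2/40,\qquad 40/\sqrt m\le\rho d_i\le1.$$
Create $10md_0\le m^2$ ghosts, each real independently with probability $\rho$. The expected number of real ghosts is $400m/b\le n/4$. With probability $1-o(1)$ there are at most $n-2$, and then no clash occurs. We stop the game at a clash.

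Suppose that at the start of round $i$ the pool has at least $10md_i$ ghosts, each of which has taken $i$ steps. Split the ghosts at each site into groups of $2d_i$. Fewer than $2d_iS\le8md_i$ are left over, so there are at least $m$ groups. None of the groups is at a name.

Reveal half of each group, and call the group *successful* if that half contains a real ghost. The unrevealed halves of the successful groups *survive*. All other ghosts are revealed.

At each site with survivors, one revealed real ghost covers all of them. We handle the trivial site first, then the CAS sites, and then the write sites. In this order, no ghost changes site before its turn. All revealed real ghosts are then abandoned.

Groups succeed independently, each with probability $1-(1-\rho)^{d_i}\ge\rho d_i/2$. By a Chernoff bound, at least $m\rho d_i/4$ succeed, except with probability $e^{-m\rho d_i/16}\le e^{-\sqrt m}$. The survivors then number at least $m\rho d_i^2/4=10md_{i+1}$, as the next round requires.

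With probability $1-o(1)$, at least $400m$ ghosts complete $K$ rounds. Each is real independently with probability $\rho\ge1/\sqrt m$, so one of them is real with probability $1-o(1)$. ∎

*Proof of Theorem 3.* Since $m\ge64n$, we have $\log\beta\le2\log(m/n)$ and $\log b\le3\log(m/n)$. The two propositions force, respectively, at least
$$\frac1{12}\min\left\{n,\frac{\log(T/n)}{\log(m/n)}\right\}-1\qquad\text{and}\qquad\log\frac{\log n}{\log(m/n)}-4$$
steps. The larger of these is $\Omega(\tau)$ once $\tau$ exceeds an absolute constant.

For smaller $\tau$, it suffices to force one step. If $m+1$ processes could each complete their first $\mathsf{Get}$ without a step, two of them could hold the same name. So some process always takes a step. ∎

### 6.2 A Single Operation

Theorem 3 leaves open whether slow operations are merely rare accidents. We now show that the adversary can choose its victim.

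**Theorem 4.** *Let $m\ge n$, $N\ge4m$ and $I=\min\{T,\lfloor2^{n/2}\rfloor\}$. For every implementation of size $m$, there is a strong adversary that invokes at most $T$ $\mathsf{Get}$ operations, marks one at its invocation, and makes it take at least*
$$\frac{n}{64m}\log\frac{I}{4m}-o(1)$$
*steps in expectation. For $m=O(n)$ and $T\ge n^{1+\epsilon}$, with $\epsilon>0$ constant, this is $\Omega(\min\{n,\log T\})$.*

*Proof.* Assume $I\ge4m$. Play the knockout game until $I$ ghosts have been created and no match is available. The marked ghost $g^*$ is uniform among the $I$ ghosts. Each ghost also has an independent bit, which equals one with probability $\rho=n/(64m)$. A ghost is real if it is marked or its bit is one.

Each ghost starts with weight one, and the winner of a match absorbs the loser's weight. The marked ghost wins all its matches. In any other match, hidden coins select the winner with probability proportional to weight.

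We claim that, given the transcript, a ghost of weight $w$ that is in the pool or not yet created is marked with probability $w/I$. This holds initially. In a match between weights $a$ and $b$, the first ghost wins with probability
$$\frac aI+\left(1-\frac{a+b}I\right)\frac a{a+b}=\frac a{a+b}.$$
By Bayes' rule, the winner is then marked with probability $(a+b)/I$, and the probabilities for ghosts outside the match are unchanged. Revealing the loser's bit says nothing about $g^*$. This proves the claim. The unrevealed bits remain independent of each other and of $g^*$.

Let $\delta$ be the probability of overload. Overload requires $n-2$ bits in the pool to equal one at some creation, so
$$\delta\le I\left(\frac{4em\rho}{n-2}\right)^{n-2}\le I\,4^{2-n}.$$
In particular, $\delta I=o(1)$.

Let $w^*$ be the weight of $g^*$, and let $Y$ count its matches. Condition on the transcript before a match and on $g^*$ playing in it. By the claim, the expected increase of $\log w^*$ is
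$$\frac a{a+b}\log\frac{a+b}a+\frac b{a+b}\log\frac{a+b}b\le1.$$
Hence the final weight satisfies $\mathbb E\log w^*\le\mathbb EY$.

If the game neither clashes nor hangs, it ends with at most $S$ ghosts of total weight $I$. Given such a transcript, convexity yields
$$\mathbb E[\log w^*\mid\text{transcript}]=\sum_g\frac{w(g)}I\log w(g)\ge\log\frac IS.$$
By Lemma 2(c), it follows that $\mathbb EY\ge(1-\delta)\log(I/S)$.

Each match of $g^*$ gives it a step with conditional probability $\rho$, and it plays at most $I$ matches. Stopping at overload therefore loses at most $\delta I$ steps in expectation, counting zero steps if $g^*$ was not yet invoked. The marked operation takes at least $\rho(1-\delta)\log(I/S)-\delta I$ expected steps, which proves the theorem. ∎

### 6.3 Executions of Unbounded Length

**Theorem 5.** *For all $n\ge2$, $m$ and $\epsilon>0$, there is an $N_0$ with the following property. Every implementation of size $m$ for $N\ge N_0$ processes has a process whose first $\mathsf{Get}$ takes at least $n-1$ steps with probability at least $1-\epsilon$, under some strong adversary.*

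For infinitely many processes, the supremum of the expected cost is thus at least $n-1$, whatever the finite size. The deterministic scan attains this value.

**Proof Strategy.** We advance a ghost by one step by hiding it among many equally advanced ghosts. A random few of these are real and cover the others. Only one real ghost needs to be active at each level of the recursion.

*Proof.* Take a complete $R$-ary tree of height $n-1$, with $R$ large and one process per leaf. The hidden variables are independent. Each internal node *picks* a uniformly random child. The root is *flagged*, and every other node is flagged with probability $\eta=R^{-1/3}$. The *champion* of a node is the leaf reached from it by following picks. A leaf's ghost is real exactly when it is the champion of a flagged node.

The game visits the tree depth first. Visiting a leaf creates its ghost. At the end of any node's visit, its champion is known, and no other ghost from its subtree is in the pool. Call the node *good* if its champion is then in the pool and has taken as many steps as the node's height. The site of a good node is the site of its champion at that moment.

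To visit an internal node $v$, we handle its children $u$ in order. We visit $u$, reveal whether it is flagged, and act as follows.

- Suppose $u$ is good and unflagged. If its site is trivial, its champion takes a step and $u$ is *served*. Otherwise $u$ *waits* at its site.
- Suppose $u$ is good and flagged, and its site is not a name. Then all siblings waiting at that site are served. Those champions whose steps have meanwhile become trivial take them first. The rest are still at the site, and the champion of $u$ covers them.
- Finally, if $u$ is flagged and its champion has not yet been retired, we retire it.

After the last child, we reveal the pick of $v$ and remove the remaining champions of the other children. They are virtual, since otherwise they would have been retired.

Every active real ghost is the champion of a node on the current path from the root, and this path has at most $n$ nodes. So the execution is legal for *all* values of the hidden variables, and almost surely the game does not hang.

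A good flagged child cannot be at a name where a sibling waits. Indeed, the transcript at that point is consistent with $v$ being flagged and picking the waiting sibling. Two real processes would then hold the same name. Consequently, a waiting child remains unserved only if no later good flagged sibling has its site.

Let $k=\lceil R^{2/3}\rceil$. The flag of a child is independent of the transcript up to the end of its visit. Hence a given child begins a run of $k$ unflagged children, consecutive among the good children at its site, with probability at most $(1-\eta)^k$. Except with probability $Re^{-R^{1/3}}$, at most $Sk$ children are left waiting.

The node $v$ is good if it picks a served child, and its pick is independent of the transcript before it is revealed. Let $f_i$ be the largest probability that a node of height $i$ is not good. Then $f_0=0$ and
$$f_{i+1}\le f_i+\eta+\frac{Sk}R+Re^{-R^{1/3}}.$$
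For large $R$, this gives $f_{n-1}\le\epsilon$. The champion of the root is real, and it takes $n-1$ steps with probability at least $1-\epsilon$. Conditioning on a suitable value of its identity gives the required process and adversary, with $N_0=R^{n-1}$. ∎

**Notes on the Argument.** A linearizable queue or stack that initially contains $1,\dots,n$ solves long-lived renaming: $\mathsf{Get}$ removes an item and $\mathsf{Free}$ puts it back. Theorems 3–5, with their conditions on $m$ and $N$, therefore apply to removal operations of solo-terminating queues and stacks built from $m\ge n$ read/write/CAS objects.

## 7 Conclusions and Future Work

When the processes greatly outnumber the memory, the cost of renaming against a strong adversary grows with the lifetime of the data structure. In linear space it is $\Theta(\log\log n)$ for $n$ operations, $\Theta(\log n)$ for $n^2$ operations, and $\Theta(n)$ for exponentially many. Test-and-set bits achieve these bounds, and CAS on unbounded words improves them by at most a constant factor.

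Two questions remain. Our covering argument does not apply to swap or fetch-and-add, and we do not know the trade-off for these primitives. Also, the LadderArray is laid out for a given $T$. It is open whether one implementation of linear size can be optimal for all $T$ at once.
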